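# SHARP LIMITS FOR PSEUDO-LIKELIHOOD EQUATIONS WITH A NEARLY SINGULAR AVERAGE CORRELATION MATRIX

Claude

*Autonomous unpublished manuscript*

We determine how fast the average correlation matrix may degenerate before the two-step procedure of Balan and Schiopu-Kratina [*Ann. Statist.* **33** (2005) 522–541] fails. Consider independent subjects with a fixed number of observations, bounded covariates, bounded moments of order $2+\delta$ and a smooth nonaffine canonical link. Let the smallest eigenvalues of the working independence information and of the average correlation matrix be at least of orders $n^a$ and $n^{-b}$. A consistent root exists in all such models if and only if $b<a/2$ and $b\le\delta/(2+\delta)$. For the one-step estimator, $a/2$ is replaced by $a$. With four moments and a nondegenerate score variance, the threshold for asymptotic normality is $a/3$. Two of our examples show that the original consistency theorem needs an additional hypothesis.

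*AMS 2000 subject classifications.* Primary 62F12; secondary 62J12.

*Key words and phrases.* Generalized estimating equations, condition number, nonexistence of roots, one-step estimator.

**1. Introduction.** The generalized estimating equations (GEE) of Liang and Zeger (1986) weight the repeated measurements on a subject by the inverse of a working correlation matrix. Balan and Schiopu-Kratina (2005), referred to below as BS, let the data choose this matrix. They fit the model under working independence, average the outer products of the standardized residuals, and insert the result in a second, *pseudo-likelihood*, equation. The true correlations may differ between subjects, and it is their average that is estimated.

The consistency theorem of BS allows this average to approach a singular matrix. Following Xie and Yang (2003), it only restricts the growth of a condition number. In this article we ask how much degeneracy the procedure can tolerate.

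Suppose that the subjects are independent, with bounded covariates and bounded moments of order $2+\delta$. Let the information grow at least like $n^a$, and let the smallest eigenvalue of the average correlation matrix be at least of order $n^{-b}$. Theorems 4 and 5 give the following answer.

| Property | Holds in all such models if and only if |
|---|---|
| The one-step estimator is consistent (any link) | $b<a$ and $b\le\delta/(2+\delta)$ |
| A consistent root exists (nonaffine link) | $b<a/2$ and $b\le\delta/(2+\delta)$ |
| An asymptotically normal root exists (nonaffine link, $\delta\ge2$, nondegenerate score variance) | $b<a/3$ |

The lower bounds $a/2$ and $a/3$ come from the curvature of the link. They occur with four Bernoulli or Poisson observations per subject. At $b=a/2$, the first Fisher scoring iterate can be consistent although, with probability close to $1/2$, the equation has no root near the true value. The other lower bounds arise because the estimated matrix can give one subject as much weight as the rest of the sample. This mechanism also shows that Theorem 3 of BS is false as stated. We give a corrected version with a weaker growth condition.

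These are worst-case results about the procedure. Our examples use correlation matrices that vary between subjects, some of which are singular. In all of them the working independence estimator is consistent.

The later work known to us either excludes degeneracy, as do Wang (2011) and Dumitrescu and Schiopu-Kratina (2017), or keeps sufficient conditions of the Xie–Yang type, as do Ito and Sugasawa (2020). We know of no earlier lower bound for such conditions. Crowder (1995) found a different breakdown, caused by a misspecified parametric correlation. Singular and nearly singular moment variances have been studied in econometrics [Caner (2008), Grant and Smith (2019)]. Warton (2011) proposed ridge regularization of the working matrix, and Theorem 4 identifies the order of ridge needed in our setting. The use of fixed points to locate roots goes back to Aitchison and Silvey (1958). The entrywise treatment of the inverse working matrix is taken from BS.

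Section 2 gives the sufficient conditions for consistency and Section 3 the matching lower bounds. Section 4 treats asymptotic normality. The technical estimates are proved in the Appendix.

We now describe the model. The dimensions $m$ and $p$ are fixed. Subject $i$ has responses $y_i\in\mathbb R^m$ and a nonrandom design $X_i=(x_{i1},\dots,x_{im})^T$, with $x_{ij}\in\mathbb R^p$. The link satisfies $\mu\in C^3(\mathbb R)$ and $\dot\mu>0$, and we put $\sigma=\dot\mu^{1/2}$. For $\beta\in\mathbb R^p$, let
$$\mu_i(\beta)=(\mu(x_{ij}^T\beta))_{j\le m},\qquad \sigma_{ij}(\beta)=\sigma(x_{ij}^T\beta),\qquad A_i(\beta)=\operatorname{diag}(\sigma_{ij}^2(\beta))_{j\le m}.$$
The argument is omitted at the true value $\beta_0$. We assume that the vectors $y_i^*=A_i^{-1/2}(y_i-\mu_i)$ are martingale differences whose components have variance 1. Let $\bar R_i=E(y_i^*y_i^{*T})$ and $\bar{\bar R}_n=n^{-1}\sum_{i\le n}\bar R_i$.

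For a positive definite $R$, define
$$g_n(\beta;R)=\sum_{i=1}^nX_i^TA_i(\beta)^{1/2}R^{-1}A_i(\beta)^{-1/2}(y_i-\mu_i(\beta)),$$
$$H_n(\beta;R)=\sum_{i=1}^nX_i^TA_i(\beta)^{1/2}R^{-1}A_i(\beta)^{1/2}X_i,\qquad H_n(R)=H_n(\beta_0;R).$$
We assume that $H_n(I)$ is nonsingular for large $n$. The two eigenvalues of interest are
$$\lambda_n=\lambda_{\min}(H_n(I)),\qquad \rho_n=\lambda_{\min}(\bar{\bar R}_n).$$

The function $g_n(\cdot;I)$ is the gradient of a strictly concave function, so it has at most one root $\tilde\beta_n$. Let $\tilde Y$ be the $n\times m$ matrix with rows $A_i(\tilde\beta_n)^{-1/2}(y_i-\mu_i(\tilde\beta_n))$, and let $\tilde{\mathcal R}_n=\tilde Y^T\tilde Y/n$. The equation of BS is
$$g_n(\beta;\tilde{\mathcal R}_n)=0,\tag{1}$$
and the one-step estimator is
$$\check\beta_n=\tilde\beta_n+H_n(\tilde\beta_n;\tilde{\mathcal R}_n)^{-1}g_n(\tilde\beta_n;\tilde{\mathcal R}_n).\tag{2}$$

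A *consistent root* is a sequence $\hat\beta_n\xrightarrow{P}\beta_0$ such that, with probability tending to 1, the working matrix is invertible and $\hat\beta_n$ solves the equation. For such a sequence there are constants $r_n\to0$ with $P(\|\hat\beta_n-\beta_0\|\le r_n)\to1$.

We use the Euclidean norm for vectors and for $n\times m$ arrays, and the spectral norm for other matrices. The letter $C$ stands for constants independent of $n$.

**2. Asymptotic existence and consistency.** Put
$$\tau(R)=\frac1{\lambda_{\min}(R)},\qquad \pi(R)=\frac{\lambda_{\max}(R)}{\lambda_{\min}(R)},\qquad \gamma_n(R)=\tau(R)\max_{i\le n,\,j\le m}x_{ij}^TH_n(R)^{-1}x_{ij}.$$
Then $\gamma_n(R)\le\pi(R)\gamma_n(I)$, and $\gamma_n(I)\le C/\lambda_n$ when the covariates are bounded. We also use the norm $|h|_n=\max_{i\le n,j\le m}|x_{ij}^Th|$, for which
$$|h|_n\le\{\gamma_n(R)/\tau(R)\}^{1/2}\|H_n(R)^{1/2}h\|.\tag{3}$$
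These norms increase with $n$, so $|h_n|_n\to0$ implies $h_n\to0$.

Our smoothness condition is:

(A) $\ddot\mu/\dot\mu$ and $\mu^{(3)}/\dot\mu$ are bounded on $\bigcup_{i,j}[x_{ij}^T\beta_0-1,\,x_{ij}^T\beta_0+1]$.

It always holds for linear, log and logistic regression. It holds for every link if the covariates are bounded.

The next lemma, proved in Appendix A.1, is valid for all working matrices simultaneously. Let $\Delta(R',R)=\|R^{1/2}R'^{-1}R^{1/2}-I\|$.

LEMMA 1. *Under* (A), *there are random variables $\Xi_n\ge1$ with $\Xi_n=O_P(1)$ such that the following hold for all positive definite $R,R'$, with $H=H_n(R)$, $\tau=\tau(R)$ and $\pi=\pi(R)$:*

(a) $\|H^{-1/2}g_n(\beta_0;R)\|\le\tau^{1/2}\Xi_n$;

(b) $\|H^{-1/2}\{g_n(\beta_0;R')-g_n(\beta_0;R)\}\|\le\Delta(R',R)\tau^{1/2}\Xi_n$;

(c) *if $\pi^{1/2}|h|_n\le1$, then $\|H^{-1/2}H_n(\beta_0+h;R)H^{-1/2}-I\|\le C\pi^{1/2}|h|_n$ and*
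$$\|H^{-1/2}\{g_n(\beta_0+h;R)-g_n(\beta_0;R)+Hh\}\|\le\pi^{1/2}|h|_n\,(C\|H^{1/2}h\|+\tau^{1/2}\Xi_n).$$

THEOREM 1. *Assume* (A). *Let $\mathcal R_n$ be any random matrices that are positive definite with probability tending to 1. Write $H,\tau,\pi,\gamma$ for $H_n(\mathcal R_n),\tau(\mathcal R_n),\pi(\mathcal R_n),\gamma_n(\mathcal R_n)$.*

(i) *If $\pi\gamma\xrightarrow{P}0$, then $g_n(\cdot;\mathcal R_n)$ has a consistent root $\beta_0+\hat h$ with*
$$\|H^{1/2}\hat h\|=O_P(\tau^{1/2}),\qquad \|H^{1/2}\hat h-H^{-1/2}g_n(\beta_0;\mathcal R_n)\|=O_P((\tau\pi\gamma)^{1/2}).$$

(ii) *If $\pi\gamma_n(I)\xrightarrow{P}0$, then the estimator* (2), *computed with $\mathcal R_n$, is consistent.*

PROOF. (i) On the ellipsoid $\|H^{1/2}h\|\le2\tau^{1/2}\Xi_n$, inequality (3) gives $\pi^{1/2}|h|_n\le2(\pi\gamma)^{1/2}\Xi_n=o_P(1)$. By Lemma 1, the map $\Psi(h)=h+H^{-1}g_n(\beta_0+h;\mathcal R_n)$ satisfies there
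$$\|H^{1/2}\Psi(h)\|\le\tau^{1/2}\Xi_n\{1+C(\pi\gamma)^{1/2}\Xi_n\}.$$
With probability tending to 1, $\Psi$ therefore maps the ellipsoid into itself. Brouwer's theorem gives a fixed point, and we take the lexicographically smallest one as $\hat h$. It is consistent because $|\hat h|_n=o_P(1)$. The expansion follows from Lemma 1(c).

(ii) Since $\pi\ge1$, part (i) applies to the matrix $I$. Thus $\tilde h=\tilde\beta_n-\beta_0$ satisfies
$$\|H_n(I)^{1/2}\tilde h\|=O_P(1).\tag{4}$$
Hence $\|H^{1/2}\tilde h\|=O_P(\tau^{1/2})$ and $\pi^{1/2}|\tilde h|_n=o_P(1)$. Lemma 1 gives
$$H^{-1/2}g_n(\tilde\beta_n;\mathcal R_n)=O_P(\tau^{1/2}),\qquad H^{-1/2}H_n(\tilde\beta_n;\mathcal R_n)H^{-1/2}\xrightarrow{P}I.$$
It follows that $\|H^{1/2}(\check\beta_n-\beta_0)\|=O_P(\tau^{1/2})$. By (3), $|\check\beta_n-\beta_0|_n=O_P(\gamma^{1/2})=o_P(1)$. □

REMARK 1. BS work with $R_n=E(\tilde{\mathcal R}_n)$, $\pi_n=\pi(R_n)$ and $\tilde\gamma_n=m\gamma_n(R_n)$. Their growth conditions are

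$(\tilde{\mathrm I}_w)$ $\ \lambda_{\min}(H_n(R_n))/\tau(R_n)\to\infty$,

$(\tilde{\mathrm C}_w)$ $\ \pi_n^2\tilde\gamma_n\to0$ and $n^{1/2}\pi_n\tilde\gamma_n\to0$.

Suppose that (A) holds and that
$$\lambda_{\max}(\tilde{\mathcal R}_n^{-1}R_n)=O_P(1).\tag{5}$$
The reverse comparison is automatic, because $E\operatorname{tr}(R_n^{-1}\tilde{\mathcal R}_n)=m$. Theorem 1 then gives a consistent root of (1) under the single growth condition $\pi_n\tilde\gamma_n\to0$. Theorem 2 will show that (5) cannot simply be omitted.

The following two propositions control the eigenvalues of $\tilde{\mathcal R}_n$. They are proved in Appendix A.2. Let $Y$ be the $n\times m$ matrix with rows $y_i^*$.

PROPOSITION 1. *If the covariates are bounded and $\lambda_n\to\infty$, then $\|\tilde Y-Y\|=O_P(1)$. In particular, $\lambda_{\max}(\tilde{\mathcal R}_n)=O_P(1)$.*

PROPOSITION 2. *Suppose that the subjects are independent, $\sup_iE\|y_i^*\|^{2+\delta}<\infty$ for some $\delta>0$, and $\liminf n^b\rho_n>0$ for some $0\le b\le\delta/(2+\delta)$. Then $n^{1-b}/\lambda_{\min}(Y^TY)=O_P(1)$.*

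**3. Lower bounds for consistency.** We first show how a single subject can keep its influence in the limit. The link is arbitrary. Take $m=2$, $p=1$, $\beta_0=0$ and
$$X_1=(1,-1)^T,\qquad X_i=\chi_i(1,1)^T\quad(i\ge2),$$
where $\chi_i\in\{0,1\}$ and $L_n=\sum_{i=2}^n\chi_i\to\infty$. Then $\lambda_n\asymp L_n$. Write $y_i^*=(s_i+d_i,\,s_i-d_i)^T$.

PROPOSITION 3. *Suppose that, almost surely, $|d_1|=1$, $s_id_i=\chi_id_i=0$ for all large $i$, and*
$$\frac1n\sum_{i\le n}s_i^2\to1,\qquad \frac{L_n}n\sum_{i\le n}d_i^2\to D\in(0,\infty),$$
*where $D$ may be random. Then, for every $r_n\to0$, the probability that* (1) *has a root in $[-r_n,r_n]$ tends to 0. Moreover,*
$$\check\beta_n\xrightarrow{P}\frac{d_1}{\sigma(0)(1+D)}\ne0.$$

PROOF. We express all vectors of $\mathbb R^2$ in half-sum and half-difference coordinates, and transform $\tilde{\mathcal R}_n$ accordingly. This changes neither $g_n$ nor $H_n$. Let $(\tilde s_i,\tilde d_i)$ be the rows of $\tilde Y$.

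For large $i$, either $d_i=\tilde d_i=0$, or $\chi_i=s_i=\tilde s_i=0$ and $\tilde d_i=d_i$. Since $\tilde\beta_n\xrightarrow{P}0$, we obtain $\sum\tilde s_i\tilde d_i=O_P(1)$ and $\sum\tilde d_i^2=\sum d_i^2+o_P(1)$. Proposition 1 gives $n^{-1}\sum\tilde s_i^2\xrightarrow{P}1$. In these coordinates, therefore,
$$\tilde{\mathcal R}_n^{-1}=\begin{pmatrix}1+o_P(1)&O_P(1)\\O_P(1)&(1+o_P(1))L_n/D\end{pmatrix}.$$

Uniformly in $|\beta|\le r_n$, the first subject contributes $\sigma(0)d_1L_n/D+o_P(L_n)$ to $g_n(\beta;\tilde{\mathcal R}_n)$. The others contribute
$$(1+o_P(1))\Big\{\sigma(0)\sum_{i=2}^n\chi_is_i-L_n(\mu(\beta)-\mu(0))\Big\}+O_P(1)\sum_{i=2}^n\chi_id_i=o_P(L_n).$$
Thus $g_n/L_n\xrightarrow{P}\sigma(0)d_1/D\ne0$ uniformly, which proves the first claim. The same formula for the inverse gives $H_n(\tilde\beta_n;\tilde{\mathcal R}_n)/L_n\xrightarrow{P}\sigma^2(0)(1+1/D)$, and the second claim follows from (2). □

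The next three models satisfy the hypotheses of Proposition 3.

EXAMPLE 1. Let $\delta/(2+\delta)<b<1$, $v_i=i^{-b}$ and $\chi_i=1$. Take all the $s_i,d_i$ independent, with $s_i\sim N(0,1-v_i)$ and
$$P(d_i=v_i^{-1/\delta})=P(d_i=-v_i^{-1/\delta})=\tfrac12v_i^{(2+\delta)/\delta},\qquad d_i=0\text{ otherwise}.$$
Then $Ed_i^2=v_i$, $E|d_i|^{2+\delta}=1$ and $\rho_n\asymp n^{-b}$. By the Borel–Cantelli lemma, only finitely many $d_i$ are nonzero, and $D=\sum_id_i^2$.

EXAMPLE 2. Let $1=v_1\ge v_2\ge\cdots$ be any sequence tending to 0, and let $\chi_i=1$. Take uniform variables $W_0,W_1,\dots$ on $(0,1)$ and fair signs $\xi_1,\xi_2,\dots$, all independent. Put
$$(s_i,d_i)=\begin{cases}(0,\xi_i),&\text{if }\max(W_0,W_i)\le v_i^{1/2},\\(\xi_i,0),&\text{otherwise.}\end{cases}$$
The $y_i^*$ are martingale differences with entries $\pm1$, so in logistic regression the responses are binary. Only finitely many $d_i$ are nonzero. Nevertheless $Ed_i^2=v_i$, so that $\rho_n=2n^{-1}\sum_{i\le n}v_i\ge2v_n$ for large $n$. Moreover,
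$$\|E(y_i^*y_i^{*T}\mid y_1,\dots,y_{i-1})-\bar R_i\|\le2v_i^{1/2}.\tag{6}$$

EXAMPLE 3. Let $0<a\le1$, and let $\mathcal D\ni1$ be a set of integers with counting function asymptotic to $n^{1-a}$. With independent fair signs, put $(s_i,d_i)=(0,\xi_i)$ on $\mathcal D$ and $(\xi_i,0)$ elsewhere. Choose $\chi_i=0$ on $\mathcal D$ and $L_n\sim n^a$. Then $\lambda_n\asymp n^a$, $\rho_n\asymp n^{-a}$ and $D=1$.

THEOREM 2. *In each of the following models, the hypotheses of Theorem 3 of BS hold, but* (1) *has no consistent root:*

(i) *Example 1 with the identity link and $\delta/(2+\delta)<b<1/4$;*

(ii) *Example 2 with any link, $v_i=i^{-b}$ and $0<b<1/4$.*

PROOF. By Proposition 3, we only have to verify the hypotheses. Condition (C1) of BS is the bound on the $(2+\delta)$-moments. Their (C2) asks that the averages of the matrices inside the norm in (6) tend to 0 in probability. Both conditions hold. Their conditions for the first step are $\lambda_n\to\infty$, $n^{1/2}\gamma_n(I)\to0$ and local boundedness of the ratios in (A). These hold because the covariates are bounded and $\lambda_n\asymp n$.

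In case (i), $\tilde\beta_n$ is the least squares estimator. In case (ii), set $\tilde\beta_n=0$ when the first equation has no root in $[-1,1]$. In both cases $n|\tilde\beta_n|\le C|g_n(0;I)|$, so $E\tilde\beta_n^2\le C/n$. Every row of $\tilde Y-Y$ has norm at most $C|\tilde\beta_n|$, and hence $R_n=\bar{\bar R}_n+O(n^{-1/2})$. Consequently
$$\tau(R_n)\asymp\pi_n\asymp n^b,\qquad H_n(R_n)\asymp n,\qquad\tilde\gamma_n\asymp n^{b-1}.$$
This gives $(\tilde{\mathrm I}_w)$, and also $(\tilde{\mathrm C}_w)$ because $b<1/4$. The remaining condition $(\widetilde{\mathrm{AH}})$ bounds the ratios in (A) on neighborhoods of radius $O(n^{(b-1)/2})$, and it holds by continuity. □

REMARK 2. The failure does not come from an undefined inverse. In case (i), $\tilde{\mathcal R}_n$ is almost surely invertible for every $n\ge2$. In case (ii), it is invertible with probability tending to 1.

The gap is in the proof of Proposition 3 of BS, where $\tilde{\mathcal R}_n^{-1}-R_n^{-1}\to0$ is inferred from $\tilde{\mathcal R}_n-R_n\to0$. This step is valid under their hypothesis (H), that $\rho_n$ is bounded away from 0. Their normality theorem assumes more than (H) and is not contradicted. Example 2 shows that, under (C1) and (C2), no lower bound on $\rho_n$ that tends to 0, however slowly, can replace (H).

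We turn to the second mechanism, which operates even when $\tilde{\mathcal R}_n$ has small relative error. Let $\mu$ be nonaffine and put $\phi=1/\sigma$. A positive affine function on $\mathbb R$ is constant, so $\ddot\phi\not\equiv0$. We can therefore fix $\theta_0$ with $\dot\phi(\theta_0)\ne0$ and $\ddot\phi(\theta_0)\ne0$. Put $\sigma_0=\sigma(\theta_0)$, $\sigma_1=\dot\sigma(\theta_0)\ne0$ and
$$\psi(z)=\frac{\mu(\theta_0+z)-\mu(\theta_0)}{\sigma(\theta_0+z)}.$$
Differentiating twice and using $\dot\mu=\phi^{-2}$, we obtain
$$\ddot\psi(z)=\{\mu(\theta_0+z)-\mu(\theta_0)\}\ddot\phi(\theta_0+z),\qquad\psi(z)=\sigma_0z+O(|z|^3).\tag{7}$$

Let $m=4$, $\mathbf 1=(1,1,1,1)^T$ and $\mathbf e=\frac12(1,1,-1,-1)^T$. The subjects will be independent. The four responses of a subject will share one linear predictor $\theta\in\{0,\theta_0\}$ and one marginal law. This may be any law with mean $\mu(\theta)$, variance $\dot\mu(\theta)$ and all moments finite, fixed once for each $\theta$. In particular, it may be Bernoulli in logistic regression and Poisson in log regression.

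A subject is *free* if its four responses are independent. It is *shuffled* if $y_{i1},y_{i2}$ are independent and $(y_{i3},y_{i4})$ is a uniformly random permutation of $(y_{i1},y_{i2})$. For a shuffled subject,
$$\mathbf e^Ty_i^*=0,\qquad \bar R_i=I+\tfrac14\mathbf 1\mathbf 1^T-\mathbf e\mathbf e^T.$$

Given $0<a\le1$, $b\in\{a/2,a/3\}$ and $\kappa>0$, put
$$N=n^a/4,\qquad \epsilon_i=\kappa i^{-b/2},\qquad\epsilon=\epsilon_n.$$
Choose disjoint sets of integers $\mathcal A,\mathcal B,\mathcal D$, and a subset $\mathcal C\subset\mathcal D$, with counting functions asymptotic to $N$, $N$, $n\epsilon^2$ and $N\epsilon^2$, respectively. Sums over these sets are restricted to $i\le n$. The subjects in $\mathcal D$ are free and all others are shuffled.

Let $\ell=2\operatorname{sign}\ddot\phi(\theta_0)$ and
$$\mathbf t=\ell\mathbf 1+(1,-1,0,0)^T,\qquad\mathbf q=(1,-1,-1,1)^T,\qquad\mathbf q'=(1,-1,1,-1)^T.$$
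We take $X_i=0$ outside $\mathcal A\cup\mathcal B\cup\mathcal C$ and consider two designs.

| Design | $b$ | $\beta_0^T$ | $X_i$ on $\mathcal A$ | $X_i$ on $\mathcal B$ | $X_i$ on $\mathcal C$ |
|---|---|---|---|---|---|
| I | $a/2$ | $(\theta_0,0)$ | $(\mathbf 1,\mathbf t+\epsilon_i\mathbf e)$ | $(\mathbf 1,-\ell\mathbf 1)$ | $(\mathbf 1,\mathbf e)$ |
| II | $a/3$ | $(\theta_0,0,0)$ | $(\mathbf 1,\mathbf q,\mathbf q'+\epsilon_i\mathbf e)$ | $(\mathbf 1,0,0)$ | $(\mathbf 1,0,\mathbf e)$ |

In both designs the covariates are bounded and $\lambda_n\asymp n^a$. The matrix $\bar{\bar R}_n$ has eigenvalue $\rho_n\sim\epsilon^2$ on $\mathbf e$, eigenvalue $2-\rho_n$ on $\mathbf 1$, and eigenvalue 1 on their orthogonal complement. Summation by parts gives
$$\sum_{i\in\mathcal A}\epsilon_i^k\sim\frac{a}{a-kb/2}\,N\epsilon^k,\qquad k=1,2.\tag{8}$$

The following notation is used for general models as well. With $\beta=\beta_0+h$ and $k\in\mathbb R^p$, let $Z_hk$, $Y_h$ and $B_h$ be the $n\times m$ arrays with rows
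$$A_i(\beta)^{1/2}X_ik,\qquad A_i(\beta)^{-1/2}(y_i-\mu_i),\qquad A_i(\beta)^{-1/2}(\mu_i(\beta)-\mu_i).$$
We write $Z=Z_0$, and $Z_h^{(r)}$ for $Z_hk$ when $k$ is the $r$th coordinate vector. For arrays with rows $U_i,V_i$, put $\langle U,V\rangle_R=\sum_iU_i^TR^{-1}V_i$. Then
$$k^Tg_n(\beta_0+h;R)=\langle Z_hk,\,Y_h-B_h\rangle_R.\tag{9}$$

We also allow a nonrandom ridge $\eta_n\ge0$, possibly zero, such that $\epsilon^2/(\epsilon^2+\eta_n)\to\omega\in(0,1]$. Put
$$R=\bar{\bar R}_n+\eta_nI,\qquad R'=\tilde{\mathcal R}_n+\eta_nI,$$
$$[U,V]=N^{-1}\langle U,V\rangle_R,\qquad [U,V]'=N^{-1}\langle U,V\rangle_{R'},\qquad \|U\|_*=[U,U]^{1/2}.$$
With $\Delta_n=\Delta(R',R)$, we have
$$\|U\|_*^2\le\frac CN\sum_i\{\|U_i\|^2+\epsilon^{-2}(\mathbf e^TU_i)^2\},\qquad|[U,V]'-[U,V]|\le\Delta_n\|U\|_*\|V\|_*.\tag{10}$$
The next lemma is proved in Appendix A.2.

LEMMA 2. *In both designs, $\Delta_n=O_P(n^{-1/2}\epsilon^{-1})=o_P(1)$. If $r_n\to0$, then, uniformly in $\|h\|\le r_n$ and $\|k\|\le2$,*
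$$[Z_hk,Y_h]'=[Zk,Y]+O_P(\Delta_nN^{-1/2}\epsilon^{-1})+o_P(1)\,\|h\|N^{-1/2}\epsilon^{-2}.$$

THEOREM 3. *Let $\mu$ be nonaffine. In Design I there is a constant $K>0$, independent of $\kappa$, such that for every $r_n\to0$,*
$$\liminf_{n\to\infty}P\big(g_n(\beta;\tilde{\mathcal R}_n+\eta_nI)\ne0\text{ for all }\|\beta-\beta_0\|\le r_n\big)\ge\Phi(-K\kappa^2),$$
*where $\Phi$ is the standard normal distribution function. If the condition on $\eta_n$ holds only along a subsequence, the conclusion holds along that subsequence.*

The bound is positive for every $\kappa$ and tends to $1/2$ as $\kappa\to0$.

PROOF. We reduce the equation to a quadratic with a Gaussian constant term. Here $N^{-1/2}=2\epsilon^2/\kappa^2$. Write $h=(u,v)^T$. All remainders below are uniform in $\|h\|\le r_n$.

*Step 1: the nonrandom terms.* Put
$$\alpha_1=\sum_je_j\sigma(\theta_0+u+t_jv),\quad\alpha_2=\sum_je_jt_j\sigma(\theta_0+u+t_jv),\quad w=\frac1\epsilon\sum_je_j\psi(u+t_jv).$$
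For any function $f$, the sum $\sum_je_jf(u+t_jv)$ is half the second difference of $f$ at $z=u+\ell v$ with step $v$. Also,
$$\alpha_2=\ell\alpha_1+\tfrac12\{\sigma(\theta_0+z+v)-\sigma(\theta_0+z-v)\}.$$
Hence, for some $|\vartheta|\le1$,
$$\alpha_1=O(v^2),\qquad\alpha_2=(\sigma_1+o(1))v,\qquad \epsilon w=\tfrac12v^2\ddot\psi(\ell v+u+\vartheta v).$$
By (7) and the choice of $\ell$,
$$|w|\le Cv^2\|h\|/\epsilon,\qquad\text{and}\qquad vw\ge0\ \text{ whenever }|u|\le|v|.\tag{11}$$

Let $J$ be the array with rows $\epsilon\mathbf e$ on $\mathcal A$ and 0 elsewhere. In the norm $\|\cdot\|_*$,
$$Z_h^{(r)}=Z^{(r)}+\frac{\alpha_r}\epsilon J+o(1)\quad(r=1,2),\qquad B_h=uZ^{(1)}+vZ^{(2)}+wJ+o(\|h\|).\tag{12}$$
Indeed, the rows of the remainders are $o(1)$ and $o(\|h\|)$, respectively, and they vanish outside $\mathcal A\cup\mathcal B\cup\mathcal C$. Their $\mathbf e$-components vanish on $\mathcal B$. On $\mathcal A$, these components would vanish if $\epsilon_i$ were 0, and differentiation in $\epsilon_i$ shows that they are $o(1)\epsilon_i$ and $o(\|h\|)\epsilon_i$. The set $\mathcal C$ has $O(N\epsilon^2)$ elements up to $n$. Thus (12) follows from (8) and (10).

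We have $[Z^{(1)},J]=0$, and $[Z^{(1)},Z^{(2)}]\to0$ because $\mathcal B$ balances $\mathcal A$. By (8),
$$[Z^{(1)},Z^{(1)}]\to4\sigma_0^2,\qquad[Z^{(2)},Z^{(2)}]\to\Gamma_1=(18+3\omega)\sigma_0^2,$$
$$[Z^{(2)},J]\to\Gamma_2=4\omega\sigma_0/3,\qquad[J,J]\to\omega.$$

*Step 2: the two equations.* Since $\mathbf e^Ty_i^*=0$ for shuffled subjects,
$$[Z^{(1)},Y]=O_P(N^{-1/2})=o_P(\epsilon),\qquad[Z^{(2)},Y]=\Gamma\epsilon\zeta_n+o_P(\epsilon),$$
where $\Gamma=2\omega\sigma_0/\kappa^2$ and
$$\zeta_n=(N\epsilon^2)^{-1/2}\sum_{i\in\mathcal C}\mathbf e^Ty_i^*\xrightarrow{d}N(0,1).$$

Suppose that $\beta_0+h$ is a root. By (9), $[Z_hk,Y_h]'=[Z_hk,B_h]'$ for every $k$. Put $x=v/\epsilon$ and $\Lambda=\epsilon+|u|+|v|+|w|$.

First take $k=(1,-\alpha_1/\alpha_2)^T$, or $k=(1,0)^T$ if $v=0$. The multiples of $J$ cancel, so $Z_hk=Z^{(1)}+o(1)$. Lemma 2, (10) and (12) give
$$u=o_P(1)\Lambda.\tag{13}$$
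The choice $k=(0,1)^T$ gives
$$\Gamma\epsilon\zeta_n=\Gamma_1v+\Gamma_2w+\sigma_1x(\Gamma_2v+\omega w)+o_P(1)(1+|x|)\Lambda.\tag{14}$$

*Step 3: exclusion of roots.* Choose events $\Omega_n$ with $P(\Omega_n)\to1$ on which the $o_P(1)$ factors in (13) and (14) are bounded by a nonrandom null sequence. Let $S$ be a compact subset of the half-line
$$\{\zeta:\Gamma_1^2+4\sigma_1\Gamma_2\Gamma\zeta<0\}.\tag{15}$$
We claim that, for large $n$, there is no root with $\|h\|\le r_n$ on $\Omega_n\cap\{\zeta_n\in S\}$. Otherwise, select a sample point and a root for infinitely many $n$. Along a subsequence, $\zeta_n\to\zeta\in S$, and either $|x|\to\infty$ or $x\to x_0\in\mathbb R$.

If $|x|\to\infty$, division of (14) by $x$ gives $\Gamma_2v+\omega w=o(\Lambda)$. Together with (13) and $\epsilon=o(|v|)$, this implies $\Lambda=O(|v|)$. Hence $u=o(|v|)$ and $w\sim-\Gamma_2v/\omega$, which contradicts the sign relation in (11).

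If $x\to x_0$, then $w=o(\epsilon)$ by (11), and $\Lambda=O(\epsilon)$ by (13). Dividing (14) by $\epsilon$, we obtain
$$\Gamma\zeta=\Gamma_1x_0+\sigma_1\Gamma_2x_0^2.$$
This is impossible, because the discriminant is negative by (15).

The claim is proved. Letting $S$ increase to (15) gives the theorem with $K=\Gamma_1^2/(8\omega\sigma_0|\sigma_1|\Gamma_2)$. □

We can now state our main result. Fix the link, and let $0<a\le1$, $b\ge0$ and $\delta>0$. Let $\mathcal M(a,b,\delta)$ be the class of all models, with any fixed $m$ and $p$, that have independent subjects, bounded covariates and
$$\sup_iE\|y_i^*\|^{2+\delta}<\infty,\qquad\liminf n^{-a}\lambda_n>0,\qquad\liminf n^b\rho_n>0.$$

THEOREM 4. (i) *For a nonaffine link,* (1) *has a consistent root in every model of $\mathcal M(a,b,\delta)$ if and only if $b<a/2$ and $b\le\delta/(2+\delta)$.*

(ii) *For any link, $\check\beta_n$ is consistent in every model of $\mathcal M(a,b,\delta)$ if and only if $b<a$ and $b\le\delta/(2+\delta)$. For an affine link, $\check\beta_n$ is the unique root of* (1).

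(iii) *Let the link be nonaffine and let $\eta_n\ge0$ be any nonrandom sequence. Then $g_n(\cdot;\tilde{\mathcal R}_n+\eta_nI)$ has a consistent root in every model of Section 1 with bounded covariates and $\liminf n^{-a}\lambda_n>0$ if and only if $n^{a/2}\eta_n\to\infty$.*

PROOF. In every case $\gamma_n(I)=O(n^{-a})$. The smallest singular values of $\tilde Y$ and $Y$ differ by at most $\|\tilde Y-Y\|$. If $b\le\delta/(2+\delta)$, Propositions 1 and 2 therefore give $\pi(\tilde{\mathcal R}_n)=O_P(n^b)$. Proposition 1 also gives $\pi(\tilde{\mathcal R}_n+\eta_nI)\le1+O_P(1/\eta_n)$. All three sufficiency statements now follow from Theorem 1 and the inequality $\pi\gamma\le\pi^2\gamma_n(I)$. For an affine link, $g_n(\cdot;R)$ is affine with derivative $-H_n(R)$, so (2) is its unique root.

If $b>\delta/(2+\delta)$, the class contains Example 1, with any exponent strictly between $\delta/(2+\delta)$ and $\min(b,1)$. If $b\ge a$, it contains Example 3. If $b\ge a/2$ and the link is nonaffine, it contains Design I. Necessity in (i) and (ii) thus follows from Proposition 3 and Theorem 3.

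If $n^{a/2}\eta_n\not\to\infty$, this sequence has a finite limit along a subsequence, and Theorem 3 applies along it. □

REMARK 3. When $H_n(R_n)\asymp n$, as in Theorem 2, condition $(\tilde{\mathrm C}_w)$ requires $\pi_n=o(n^{1/4})$. For independent subjects with four moments, $a=1$ and a nonaffine link, the critical order of the condition number is $n^{1/2}$. Design I lies at this boundary. Its one-step estimator is consistent by Theorem 4(ii), although (1) has no consistent root.

**4. Asymptotic normality.** In this section $H_n=H_n(\bar{\bar R}_n)$, $M_n=\operatorname{Cov}\{g_n(\beta_0;\bar{\bar R}_n)\}$ and $c_n=\lambda_{\max}(M_n^{-1}H_n)$. We say that the score variance is *nondegenerate* if $c_n=O(1)$. The conclusion of interest is
$$M_n^{-1/2}H_n(\hat\beta_n-\beta_0)\xrightarrow{d}N(0,I).\tag{16}$$

THEOREM 5. *Consider models with independent subjects, bounded covariates, $\sup_iE\|y_i^*\|^4<\infty$ and $c_n=O(1)$.*

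(i) *If $\lambda_n\rho_n^3\to\infty$, then* (1) *has a consistent root that satisfies* (16).

(ii) *For every nonaffine link and $0<a\le1$, Design II is such a model, with $\lambda_n\asymp n^a$ and $\rho_n\asymp n^{-a/3}$. It has a consistent root, but no sequence of roots satisfies* (16).

PROOF. (i) The fourth moment bound and Proposition 1 give $\|\tilde{\mathcal R}_n-\bar{\bar R}_n\|=O_P(n^{-1/2})$. Since $\lambda_n\le Cn$,
$$\Delta:=\Delta(\tilde{\mathcal R}_n,\bar{\bar R}_n)=O_P(n^{-1/2}\rho_n^{-1})=o_P(\rho_n^{1/2}).$$
For $\mathcal R_n=\tilde{\mathcal R}_n$, the quantities $\tau$ and $\pi$ of Theorem 1 are $O_P(1/\rho_n)$. Hence both $\pi\gamma$ and $\tau\pi\gamma$ are $O_P(\rho_n^{-3}\lambda_n^{-1})=o_P(1)$. With $H'=H_n(\tilde{\mathcal R}_n)$, we obtain a root such that
$$H'^{1/2}\hat h=O_P(\rho_n^{-1/2}),\qquad H'^{-1/2}\{H'\hat h-g_n(\beta_0;\tilde{\mathcal R}_n)\}=o_P(1).$$
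Now $\|H_n^{-1/2}H'H_n^{-1/2}-I\|\le\Delta$. Together with Lemma 1(b), this yields
$$H_n^{-1/2}\{H_n\hat h-g_n(\beta_0;\bar{\bar R}_n)\}=o_P(1)+O_P(\Delta\rho_n^{-1/2})=o_P(1).$$

As $c_n=O(1)$, it remains to prove that $M_n^{-1/2}g_n(\beta_0;\bar{\bar R}_n)$ is asymptotically standard normal. Its inner product with a unit vector $z$ has variance 1 and equals $\sum_ia_i^Ty_i^*$, where $a_i=\bar{\bar R}_n^{-1}A_i^{1/2}X_iM_n^{-1/2}z$. We have
$$\sum_i\|a_i\|^2\le\frac{c_n}{\rho_n},\qquad\max_i\|a_i\|^2\le\frac{Cc_n}{\rho_n^2\lambda_n}.$$
Hence $\sum_iE(a_i^Ty_i^*)^4\le C/(\rho_n^3\lambda_n)\to0$. Lyapunov's theorem and the Cramér–Wold device complete the proof of (i).

(ii) A consistent root exists by Theorem 4(i). The vectors $\mathbf 1,\mathbf q,\mathbf q',\mathbf e$ are orthogonal eigenvectors of every $\bar R_i$, so $H_n$ and $M_n$ are diagonal. By (8), their entries satisfy
$$H_{11}\sim M_{11}\sim H_{22}=M_{22}\sim4\sigma_0^2N,\qquad H_{33}\sim\tfrac{13}2\sigma_0^2N,\qquad M_{33}\sim\sigma_0^2N/\epsilon^2.$$
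In particular, $c_n=O(1)$.

Suppose that $\beta_0+h$ is a root with probability tending to 1 and that $T=M_n^{-1/2}H_nh\xrightarrow{d}N(0,I)$. In this design $N^{-1/2}=2\epsilon^3/\kappa^3$, so $\|h\|=O_P(\epsilon^2)$. Lemma 2, with $\eta_n=0$ and $r_n=\epsilon$, gives $\Delta_n=O_P(\epsilon^2)$ and
$$[Z_h^{(2)},Y_h]'=\frac{\sigma_0}N\sum_{i\in\mathcal A}\mathbf q^Ty_i^*+o_P(\epsilon^3).\tag{17}$$

We have $\sum_je_jq_jq_j'=2$ and $\sum_je_jq_j=\sum_je_jq_j^2=\sum_je_j^2q_j=0$. Taylor's formula, (7) and (10) therefore give, in the norm $\|\cdot\|_*$ and with $J$ as before,
$$Z_h^{(2)}=Z^{(2)}+\frac{2\sigma_1h_3}{\epsilon}J+O\Big(\|h\|+\frac{\|h\|^2}\epsilon\Big),\qquad B_h=Zh+O\Big(\frac{\|h\|^3}\epsilon\Big).$$
Since $[J,Z^{(1)}]=[J,Z^{(2)}]=0$ and $[J,Z^{(3)}]\to6\sigma_0/5$,
$$[Z_h^{(2)},B_h]'=\frac{H_{22}}Nh_2+\frac{12\sigma_0\sigma_1}{5\epsilon}h_3^2+o_P(\epsilon^3).\tag{18}$$

At a root, (17) and (18) are equal. Multiplying by $NM_{22}^{-1/2}$ and applying the central limit theorem to the sum in (17), we obtain
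$$T_2+K'T_3^2\xrightarrow{d}N(0,1),\qquad K'=\frac{48\sigma_1}{845\sigma_0^2\kappa^3}\ne0.$$
But $T\xrightarrow{d}N(0,I)$ forces the limit law of the left side to have mean $K'$. This is a contradiction. □

## APPENDIX

**A.1.** We begin with a maximal inequality that needs only second moments. It combines two standard results.

LEMMA A.1. *Let $\mathcal K\subset\mathbb R^p$ be a compact convex set lying between the unit balls of $\ell^1$ and $\ell^\infty$. Let $F_i\in C^1(\mathcal K)$ be nonrandom, and let $\xi_i$ be real square integrable martingale differences. Then*
$$E\sup_{\mathcal K}\Big|\sum_{i\le n}F_i\xi_i\Big|^2\le C_p\sum_{i\le n}\|F_i\|_{C^1}^2E\xi_i^2.$$

PROOF. Let $q=p+1$. Morrey's inequality on convex sets states that
$$\sup_{\mathcal K}|F|\le C\Big(\|F\|_{L^q}+\sum_r\|\partial_rF\|_{L^q}\Big).$$
It follows from Lemma 7.16 of Gilbarg and Trudinger (1983) and Hölder's inequality. The constant is controlled by $p$ and by the diameter and volume of $\mathcal K$, and hence by $p$ alone.

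For martingale differences $D_i$ with values in $L^q$, $q\ge2$, one has $E\|\sum D_i\|_{L^q}^2\le(q-1)\sum E\|D_i\|_{L^q}^2$ [Pinelis (1994)]. Apply this to $F_i\xi_i$ and to each $(\partial_rF_i)\xi_i$. □

PROOF OF LEMMA 1. We use the notation of (9) and put $\|U\|_R=\langle U,U\rangle_R^{1/2}$. Then $\|Zk\|_R=\|H^{1/2}k\|$ and
$$\|U\|_R\le\tau^{1/2}\|U\|\le\pi^{1/2}\|U\|_R.\tag{19}$$

The columns of all the arrays $Zk$ lie in a nonrandom subspace of $\mathbb R^n$ of dimension at most $mp$. Let $\Pi$ be the orthogonal projection onto it. Since $\langle U,V\rangle_R=\operatorname{tr}(UR^{-1}V^T)$, we have $\langle Zk,Y\rangle_R=\langle Zk,\Pi Y\rangle_R$ for every $R$. Each column of $Y$ has identity covariance, so $E\|\Pi Y\|^2\le m^2p$. The Cauchy–Schwarz inequality and (19) give (a) and (b) for any $\Xi_n\ge\|\Pi Y\|$.

For (c), let $s=\pi^{1/2}|h|_n\le1$. By (A), the entries of $Z_hk-Zk$ and $B_h-Zh$ are bounded in absolute value by $C|h|_n$ times those of $Zk$ and $Zh$. By (19),
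$$\|Z_hk-Zk\|_R\le Cs\|Zk\|_R,\qquad\|B_h-Zh\|_R\le Cs\|Zh\|_R.$$
This proves the first assertion of (c), and also
$$|\langle Z_hk,B_h\rangle_R-k^THh|\le Cs\|H^{1/2}k\|\,\|H^{1/2}h\|.\tag{20}$$

For the random part, write
$$\langle Z_hk,Y_h\rangle_R=\sum_{j,l}(R^{-1})_{jl}\,k^TG_{jl}(h),\qquad G_{jl}(h)=\sum_if_{ijl}(h)\,\sigma_{ij}x_{ij}y_{il}^*,\tag{21}$$
where
$$f_{ijl}(h)=\frac{\sigma_{ij}(\beta_0+h)\,\sigma_{il}}{\sigma_{ij}\,\sigma_{il}(\beta_0+h)}.$$
By Auerbach's lemma, $(\mathbb R^p,|\cdot|_n)$ has a basis of unit vectors whose coordinate functionals have norm 1. In these coordinates its unit ball $\mathcal K$ is as in Lemma A.1. By (A), the first and second partial derivatives of $f_{ijl}$ are bounded by $C$ on $\mathcal K$.

Apply Lemma A.1 with $F_i=\partial_rf_{ijl}$ and with $\xi_i$ a component of $H_n(I)^{-1/2}\sigma_{ij}x_{ij}y_{il}^*$, for which $\sum_iE\xi_i^2\le1$. We find that
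$$\Xi_n'=\sum_{j,l,r}\sup_{\mathcal K}\|H_n(I)^{-1/2}\partial_rG_{jl}\|$$
is bounded in $L^2$. This variable does not depend on $R$. Integrating along the segment from 0 to $h$, and using $|(R^{-1})_{jl}|\le\tau$ and (19), we obtain
$$|\langle Z_hk,Y_h\rangle_R-\langle Zk,Y\rangle_R|\le\tau\|Zk\|\,|h|_n\Xi_n'\le s\,\tau^{1/2}\Xi_n'\|H^{1/2}k\|.$$
With (9) and (20), this proves the lemma for $\Xi_n=1+\|\Pi Y\|+\Xi_n'$. □

**A.2.** The remaining proofs concern the estimated correlation matrix.

PROOF OF PROPOSITION 1. Since $\gamma_n(I)\to0$, relation (4) holds. With probability tending to 1, the $(i,j)$ entry of $\tilde Y-Y$ is bounded by $C|x_{ij}^T\tilde h|(1+|y_{ij}^*|)$. Hence
$$\|\tilde Y-Y\|^2\le C\|H_n(I)^{1/2}\tilde h\|^2\sum_{i,j}x_{ij}^TH_n(I)^{-1}x_{ij}\,(1+y_{ij}^{*2}).$$
The sum has expectation at most $2p/\inf_{i,j}\sigma_{ij}^2<\infty$. The last assertion follows from $E\|Y\|^2=nm$. □

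PROOF OF PROPOSITION 2. Put $s=1-b$, so that $s\delta/2\ge b$. Let
$$Q_i=y_i^*y_i^{*T}\,1\{\|y_i^*\|^2\le Li^s\}.$$
Then $\|\bar R_i-EQ_i\|\le CL^{-\delta/2}i^{-b}$, and these errors sum to at most $CL^{-\delta/2}j^s$ over $i\le j$. We can thus fix $L$, $c>0$ and $n_0$ such that $S_j:=\sum_{i\le j}EQ_i\ge cj^sI$ for all $j\ge n_0$.

Let $0<\nu<1$, $k=\lceil\nu n\rceil\ge n_0$ and $w_i=L^{-1}\max(i,k)^{-s}$. Then $0\le w_iQ_i\le I$. Summation by parts gives
$$\sum_{i\le n}w_iEQ_i\ge\sum_{j=k}^{n-1}(w_j-w_{j+1})S_j\ge\frac{cs}L\sum_{j=k}^{n-1}\frac1{j+1}\,I\ge c'\log(1/\nu)\,I$$
for large $n$, where $c'>0$ does not depend on $\nu$.

We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. If $V$ is a sum of independent $m\times m$ matrices lying between 0 and $I$, and $EV\ge tI$, then $P(\lambda_{\min}(V)\le t/2)\le me^{-t/8}$. Take $\nu$ so small that $c'\log(1/\nu)\ge2$. With probability at least $1-m\nu^{c'/8}$,
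$$Y^TY\ge Lk^s\sum_{i\le n}w_iQ_i\ge L\nu^sn^sI.$$
Since $\nu$ is arbitrarily small, the result follows. □

PROOF OF LEMMA 2. The moment $E\|R^{-1/2}y_i^*\|^4$ is $O(1)$ for shuffled subjects. It is $O(\epsilon^{-4})$ for the $O(n\epsilon^2)$ free ones. By independence,
$$R^{-1/2}(Y^TY/n-\bar{\bar R}_n)R^{-1/2}=O_P(n^{-1/2}\epsilon^{-1}).$$
Also $\|YR^{-1/2}\|=O_P(n^{1/2})$, and $\|(\tilde Y-Y)R^{-1/2}\|=O_P(1/\epsilon)$ by Proposition 1. Hence $R^{-1/2}R'R^{-1/2}-I=O_P(n^{-1/2}\epsilon^{-1})$, and inversion gives the bound on $\Delta_n$.

By (8) and (10), $\|H_n(R)\|=O(N)$. Lemma 1(b) therefore gives
$$[Zk,Y]'-[Zk,Y]=O_P(\Delta_nN^{-1/2}\epsilon^{-1}).$$
In view of (21), it remains to show that
$$\sup_{\|h\|\le r_n}\Big\|\sum_{j,l}(\epsilon^2R'^{-1})_{jl}\nabla G_{jl}(h)\Big\|=o_P(N^{1/2}).\tag{22}$$

Only $O(N)$ subjects have $X_i\ne0$, so $\nabla G_{jl}(0)=O_P(N^{1/2})$. The functions $z\mapsto\partial_rf_{ijl}(r_nz)-\partial_rf_{ijl}(0)$ have $C^1$ norm $O(r_n)$ on the Euclidean unit ball. By Lemma A.1,
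$$\sup_{\|h\|\le r_n}\|\nabla G_{jl}(h)-\nabla G_{jl}(0)\|=O_P(r_nN^{1/2}).$$
Since $\epsilon^2R'^{-1}=\omega\mathbf e\mathbf e^T+o_P(1)$, it is enough to bound $\sum_{j,l}e_je_l\nabla G_{jl}(0)$. This is the derivative at $\beta_0$ of
$$\sum_i\{X_i^TA_i(\beta)^{1/2}\mathbf e\}\{\mathbf e^TA_i(\beta)^{-1/2}(y_i-\mu_i)\}.$$

The derivatives of the summands are independent and centered. As $A_i$ is a multiple of $I$, they are bounded by $C(|\mathbf e^Ty_i^*|+\|X_i^T\mathbf e\|\,\|y_i^*\|)$, and they vanish outside $\mathcal A\cup\mathcal C$. By (8), their second moments sum to $O(N\epsilon^2)=o(N)$. This proves (22). □
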